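\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,makecell,theorem,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ed}{\mathsf{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Linear Convergence of Flexible ALADIN\\ without Local Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flexible Consensus ALADIN (FC-ALADIN) is a distributed optimization method in which a random subset of the agents reports to a coordinator at each iteration. Its mean-square linear convergence is known when every local objective is smooth and strongly convex. However, an agent with few data has an objective with flat directions, and then the synchronous method can oscillate forever. This paper shows that nondegenerate random polling removes this obstruction with no change to the algorithm. For convex objectives with Lipschitz gradients and arbitrary constant Hessian approximations, FC-ALADIN converges linearly in mean square if and only if the sum of the objectives has quadratic growth. The rate is explicit and, after tuning, depends on the square root of the aggregate condition number. It is tight up to an absolute constant for independent polling with probability at most $1/2$.
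\end{abstract}

\section{Introduction}

Many estimation and learning tasks ask $N\ge2$ agents to fit one model to data that they keep locally. They lead to the \emph{distributed consensus optimization} problem
\begin{equation}\label{eq: problem}\small
\min_{x_i,y\in\mathbb R^n}\;\sum_{i=1}^N f_i(x_i)\qquad \mathrm{s.t.}\quad x_i=y .
\end{equation}
The Augmented Lagrangian Alternating Direction Inexact Newton (ALADIN) method \cite{Houska2016} alternates local proximal steps with a coupled quadratic program. Consensus ALADIN (C-ALADIN) \cite{Du2025} is its version for Problem \eqref{eq: problem}.

To model packet loss and client sampling, Du, Zhou, Zhu and Rikos \cite{Flex} introduced FC-ALADIN, in which each agent takes part in an iteration with probability $p$. Their main result \cite[Theorem 1]{Flex} assumes constant Hessian approximations and requires \emph{every} $f_i$ to be smooth and strongly convex. It states that a primal-dual energy $\Lc$ satisfies
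\begin{equation}\label{eq: old}\small
\E\big[\Lc(y^k,\lambda^k)\big]\le\Big(1-p+\frac{p}{1+\delta}\Big)^{k-1}\Lc(y^1,\lambda^1),
\end{equation}
where $1/(1+\delta)$ is a contraction factor of the synchronous method.

Local strong convexity is a restrictive requirement. In least squares, it fails for every agent that has fewer samples than unknowns, even if the pooled problem is well conditioned. Moreover, it cannot be removed by improving $\delta$: the synchronous method need not converge when only $\sum_i f_i$ is strongly convex. This paper shows that the randomness of polling supplies the missing dissipation, and determines how much.

\subsection{Related Work}

With constant Hessian approximations, C-ALADIN is a Peaceman--Rachford iteration \cite{LM}, and for equal scalar matrices it is FedSplit \cite{FedSplit}. We therefore review undamped and damped splitting methods.

For the undamped iteration, the standard linear rates rest on a strict contraction. Its sharp factor is given in \cite{GB}, and \cite{CP2} transfers such factors to random block updates. The local reflection is a strict contraction only under strong convexity \cite{View}. The recent analysis of C-ALADIN with Hessian updates in \cite{Du2026} also assumes that each $f_i$ is strongly convex. For linear iterations, Teke and Vaidyanathan \cite{TV} showed that random asynchronous updates can converge when synchronous ones do not. The effect studied here is a nonlinear instance of their observation.

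For damped iterations, including the Alternating Direction Method of Multipliers (ADMM), more is known. Almost sure convergence is proved in \cite{CP1}, and lossy networks are treated in \cite{Bastianello}. Linear rates hold under quasi-strong monotonicity \cite{ARock} or metric subregularity \cite{Latafat}. Closest to our setting, Dai and Yan \cite{DaiYan} prove linear convergence of the ADMM-type method FedDyn with partial participation under averaged strong convexity. Damping puts the fixed-point residual into the energy decrease. FC-ALADIN has no such term, so these results do not apply to it. Methods with momentum and restarts have a better dependence on the number of agents \cite{Varag}, but our subject is FC-ALADIN as it stands.

\subsection{Contributions}

Section \ref{sec: algorithm} recalls the algorithm, and Section \ref{sec: convergence} contains the results. Theorem \ref{theorem: main} replaces local strong convexity by quadratic growth of the sum, and smoothness by a quadratic upper bound at the minimizers. Theorem \ref{theorem: necessary} shows that the growth condition is necessary. Theorem \ref{theorem: lower} gives a matching lower bound on the rate. Theorem \ref{theorem: composite} allows one agent to hold an arbitrary convex constraint or regularizer. Table \ref{table} places these results.

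\begin{table}[h]
\caption{Linear Convergence under Random Polling}\label{table}
\begin{center}
\begin{tabular}{|c||c|c|}
\hline
Hypothesis & Damped & Undamped\\
\hline
Local strong convexity & \cite{Bastianello} & \cite{Flex}, \cite{CP2}\\
\hline
\makecell{Growth or error bound\\ for the whole problem} & \cite{ARock}, \cite{Latafat}, \cite{DaiYan} & \textbf{this paper}\\
\hline
\end{tabular}
\end{center}
\end{table}

\textbf{Notation:} A superscript $k$ marks the iteration and $(\cdot)^+$ the next iterate. We write $\|x\|_Q^2=x^\top Qx$. The symbols $\mathbb P_k$ and $\E_k$ denote probability and expectation given the active sets $\Cc^1,\dots,\Cc^{k-1}$.

\section{Flexible Consensus ALADIN}\label{sec: algorithm}

Algorithm \ref{alg} is \cite[Algorithm 2]{Flex} with constant matrices $B_i\succ0$. The stored data are initialized consistently with $(y^1,\lambda^1)$. Throughout, $B=\sum_iB_i$, and $\nu$ is the smallest number such that
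\begin{equation}\label{eq: nu}\small
B\preceq\nu B_i,\qquad i=1,\dots,N .
\end{equation}
Thus $\nu\ge N$, with equality when the $B_i$ are equal.

\begin{algorithm}[h]
\small
\caption{FC-ALADIN with constant matrices \cite{Flex}}\label{alg}
\textbf{Initialization:} Choose $y$ and $\lambda_i$ with $\sum_i\lambda_i=0$. Store $x_i=y$ and $g_i=-\lambda_i$.\\
\textbf{Repeat:}
\begin{enumerate}
\item \textbf{Agents update:} Each $i\in\Cc^k$ computes
\begin{equation}\label{eq: local}
\begin{split}
x_i^+&=\mathop{\arg\min}_{x}\;f_i(x)+\lambda_i^\top x+\tfrac12\|x-y\|_{B_i}^2,\\
g_i^+&=B_i(y-x_i^+)-\lambda_i .
\end{split}
\end{equation}
The other agents keep $x_i^+=x_i$ and $g_i^+=g_i$.
\item \textbf{Coordination:}
\begin{equation}\label{eq: coordination}
\begin{split}
y^+&=B^{-1}\textstyle\sum_{i}(B_ix_i^+-g_i^+),\\
\lambda_i^+&=B_i(x_i^+-y^+)-g_i^+ .
\end{split}
\end{equation}
\end{enumerate}
\end{algorithm}

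We assume that there are $p>0$ and $\sigma>0$ such that, for all $i$ and $k$,
\begin{equation}\label{eq: polling}\small
\mathbb P_k(i\in\Cc^k)=p,\qquad
\big[\mathbb P_k(i,j\in\Cc^k)\big]_{i,j=1}^N\succeq\sigma I .
\end{equation}
The first condition is the polling model of \cite{Flex}, read conditionally on the past. The second one is a nondegeneracy condition, and it implies $\sigma\le p$. For $p<1$, it holds with $\sigma=p(1-p)$ both for independent packet losses and for a uniformly drawn subset of fixed size $pN$.

\section{Convergence Theory of FC-ALADIN}\label{sec: convergence}

Section \ref{sec: growth} characterizes linear convergence, Section \ref{sec: tight} shows that the rate is tight, and Section \ref{sec: composite} treats constraints. Let $F=\sum_if_i$. We assume that its set of minimizers $Y^*$ is nonempty, and denote its minimum by $F^*$.

\subsection{Global Linear Convergence for Convex Cases with Quadratic Growth}\label{sec: growth}

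In this subsection, each $f_i:\mathbb R^n\to\mathbb R$ is convex and is differentiable at the points of $Y^*$. We assume that, for some $\ell>0$ and all $y^*\in Y^*$ and $x\in\mathbb R^n$,
\begin{equation}\label{eq: upper}\small
f_i(x)\le f_i(y^*)+\nabla f_i(y^*)^\top(x-y^*)+\frac\ell2\|x-y^*\|_{B_i}^2 .
\end{equation}
This is a quadratic upper bound in the sense of \cite{GTD}. It holds whenever $\nabla f_i$ is Lipschitz, and it also permits kinks outside $Y^*$. The only lower bound on curvature is that, for some $m>0$ and all $y$,
\begin{equation}\label{eq: growth}\small
F(y)-F^*\ge\frac m2\min_{y^*\in Y^*}\|y-y^*\|_B^2 .
\end{equation}
Both conditions hold for every linear least-squares problem, whatever the ranks of the local and pooled data.

The multiplier $\lambda_i^*=-\nabla f_i(y^*)$ does not depend on $y^*\in Y^*$ (see Appendix \ref{proof: main}). We use the energy function
\begin{equation}\label{eq: energy}\small
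\Lc(y,\lambda)=\min_{y^*\in Y^*}\sum_{i=1}^N\Big(\|y-y^*\|_{B_i}^2+\|\lambda_i-\lambda_i^*\|_{B_i^{-1}}^2\Big),
\end{equation}
which is that of \cite{Flex} when the minimizer is unique. We abbreviate $\Lc^k=\Lc(y^k,\lambda^k)$.

\begin{theorem}\label{theorem: main}
Let the $f_i$ be convex and satisfy \eqref{eq: upper} and \eqref{eq: growth}. Let the $B_i\succ0$ be arbitrary constant matrices, and let \eqref{eq: polling} hold. Then, from every initial point, FC-ALADIN satisfies
\begin{equation}\label{eq: main}\small
\E[\Lc^k]\le2\alpha^{k-1}\Lc^1,\qquad k\ge1,
\end{equation}
where $\alpha<1$ is given by
\begin{equation}\label{eq: rate}\small
\frac1{1-\alpha}=2500\left(\frac{\nu(1+\ell)}{\sigma}+\frac1{pm}\right).
\end{equation}
\end{theorem}

\proof See Appendix \ref{proof: main}. \hfill$\blacksquare$

The numerical constant is not optimized. To interpret \eqref{eq: rate}, let $B_i=\rho I$, let each $f_i$ be $L$-smooth, and let $F/N$ have Euclidean growth constant $\mu$. Then $\nu=N$, $\ell=L/\rho$ and $m=\mu/\rho$. For independent polling with $p\le1/2$, the choice $\rho=\sqrt{N\mu L}$ gives
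\begin{equation}\label{eq: tuned}\small
\frac1{1-\alpha}=O\bigg(\frac{N+\sqrt{NL/\mu}}{p}\bigg).
\end{equation}
In comparison, \eqref{eq: old} with the sharp factor of \cite{GB} gives the order $p^{-1}\sqrt{L/\mu_0}$, where $\mu_0$ is the smallest \emph{local} strong convexity constant. That bound remains preferable when $\mu_0$ is comparable to $\mu$. It becomes void as $\mu_0\to0$, whereas \eqref{eq: tuned} does not involve $\mu_0$.

The growth condition cannot be weakened. The analogous fact for the gradient method is due to \cite{NNG}.

\begin{theorem}\label{theorem: necessary}
Let the $f_i$ be convex and satisfy \eqref{eq: upper}. Suppose that, under some polling rule, there are $C$ and $\alpha<1$ such that
\begin{equation}\label{eq: anyrate}\small
\E[\Lc^k]\le C\alpha^{k-1}\Lc^1\quad\text{for all $k$ and all initial points.}
\end{equation}
Then \eqref{eq: growth} holds for some $m>0$.
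\end{theorem}

\proof See Appendix \ref{proof: necessary}. \hfill$\blacksquare$

\subsection{Tightness of the Rate}\label{sec: tight}

\begin{theorem}\label{theorem: lower}
Let $N\ge3$ and $0<m\le\ell/2$. Let the agents be polled independently with probability $p\in(0,1]$. There are matrices $B_i$ with $\nu=2(N-1)$ and convex quadratics $f_i$ on $\mathbb R^2$, with a strongly convex sum and satisfying \eqref{eq: upper} and \eqref{eq: growth}, for which the following holds. If \eqref{eq: anyrate} is valid with some $C$ and $\alpha\ge0$, then
\begin{equation}\label{eq: lower}\small
1-\alpha\le\min\left\{\frac{32p}{\nu(1+\ell)},\;\frac{8p(1-p)}{\nu},\;4pm\right\}.
\end{equation}
\end{theorem}

\proof See Appendix \ref{proof: lower}. \hfill$\blacksquare$

Hence \eqref{eq: rate} has the exact worst-case order, jointly in $\nu$, $p$, $\ell$ and $m$, whenever $p\le1/2$ or $\ell\le1$. In the remaining range, the two bounds differ by a factor $O(1/(1-p))$. For $p=1$, \eqref{eq: lower} forces $\alpha\ge1$. This is the familiar oscillation of the Peaceman--Rachford iteration, and it shows that the second condition in \eqref{eq: polling} cannot simply be dropped. The example also has an initial point with $\E[\Lc^2]=\Lc^1>0$, so \eqref{eq: main} needs a prefactor larger than one. The example uses unequal $B_i$, and we do not claim that the dependence of \eqref{eq: tuned} on $N$ is tight for equal ones.

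\subsection{Global Linear Convergence for Constrained Cases}\label{sec: composite}

Condition \eqref{eq: upper} excludes constraints and kinks at the solution. One agent can be exempted from it.

\begin{theorem}\label{theorem: composite}
Let $f_1,\dots,f_{N-1}$ be convex with Lipschitz gradients, and let their sum be strongly convex. Let $f_N$ be closed, proper and convex, and let \eqref{eq: polling} hold. Then Problem \eqref{eq: problem} has a unique primal-dual solution $(y^*,\lambda^*)$, and \eqref{eq: main} holds for some $\alpha<1$ that does not depend on $f_N$ or on the initial point.
\end{theorem}

\proof See Appendix \ref{proof: composite}. \hfill$\blacksquare$

\section{Conclusion}

Under nondegenerate random polling, FC-ALADIN converges linearly in mean square on exactly those smooth convex problems whose total objective has quadratic growth. No local strong convexity and no damping are needed. Two quantitative questions remain open: the exact dependence on $1-p$ when $\ell$ is large, and the exact dependence on $N$ when all $B_i$ are equal.

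\appendices

\section{Proof of Theorem \ref{theorem: main}}\label{proof: main}

Step 2 bounds the dual error through the variance that polling injects into $y$. Its potential is a relative of the augmented Lagrangian and envelope functions of \cite{Hong2016,TP}. Steps 3 and 4 compare $y$ with an average of its conditional future means. Applying a growth condition to an average is the mechanism of restarted primal-dual methods \cite{Applegate}, but here the average occurs only in the analysis. Step 5 is a summability argument in the manner of Datko \cite{Datko}.

\subsection*{Step 1: Reformulation}

For $y^*\in Y^*$ and $\lambda_i^*=-\nabla f_i(y^*)$, put
\[
h_i(x)=f_i(x)-f_i(y^*)+(\lambda_i^*)^\top(x-y^*)\ge0 .
\]
Since $\sum_i\lambda_i^*=0$, we have $\sum_ih_i=F-F^*$. So each $h_i$ attains its minimum $0$ on all of $Y^*$. In particular, $\lambda_i^*$ and $h_i$ do not depend on $y^*$.

Equip $\mathcal H=(\mathbb R^n)^N$ with $\langle a,b\rangle=\sum_ia_i^\top B_ib_i$. From now on, norms, distances, subgradients and conjugates refer to this inner product, or to its $i$-th term for a single block. Identify $y\in\mathbb R^n$ with $(y,\dots,y)$. The orthogonal projector onto these consensus vectors is $Pa=B^{-1}\sum_iB_ia_i$. Define $h(x)=\sum_ih_i(x_i)$ and
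\[
u_i=B_i^{-1}(\lambda_i-\lambda_i^*),\qquad z=y+u .
\]
By \eqref{eq: coordination}, $\sum_i\lambda_i=0$ at all iterations. Hence $Pu=0$, $Pz=y$, and
\[
\Lc=\dist(y,Y^*)^2+\|u\|^2=\dist(z,Y^*)^2 .
\]
Translate the coordinates so that the point of $Y^*$ nearest to $y^1$ is $0$. Then $\|z^1\|^2=\Lc^1$.

For every agent, polled or not, let $\xi_i$ be the minimizer in \eqref{eq: local}. Its optimality condition gives
\begin{equation}\label{eq: trial}\small
w:=y-u-\xi\in\partial h(\xi),\qquad r:=y-\xi=u+w .
\end{equation}
By \eqref{eq: coordination} and the initialization, $z_i=x_i-B_i^{-1}(g_i+\lambda_i^*)$. Therefore
\begin{equation}\label{eq: PR}\small
z_i^+=\begin{cases}\xi_i-w_i=z_i-2r_i,&i\in\Cc^k,\\ z_i,&i\notin\Cc^k.\end{cases}
\end{equation}

\subsection*{Step 2: Two dissipation estimates}

Let $D=\langle w,\xi\rangle=h(\xi)+h^*(w)$, where $h^*$ is the convex conjugate. From $0\le h\le\frac\ell2\|\cdot\|^2$ we get $h^*(0)=0$ and $h^*\ge\frac1{2\ell}\|\cdot\|^2$. Since $\|\xi+w\|=\|y-u\|=\|z\|$,
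\begin{equation}\label{eq: dissipation}\small
\E_k\|z^+\|^2=(1-p)\|z\|^2+p\|\xi-w\|^2=\|z\|^2-4pD .
\end{equation}
Consequently $\E\|z^k\|^2\le\Lc^1$ for all $k$, and
\begin{equation}\label{eq: sumD}\small
\sum_k\E D^k\le\frac{\Lc^1}{4p},\qquad
\sum_k\E\|w^k\|^2\le\frac{\ell\,\Lc^1}{2p}.
\end{equation}

Next, introduce the Moreau envelopes and the potential
\[
\begin{split}
e_i(v)&=\min_x\;h_i(x)+\tfrac12\|x-v\|^2,\\
\Phi&=\|u\|^2+2\textstyle\sum_ie_i(z_i).
\end{split}
\]
Taking $x=0$ shows that $0\le\Phi\le2\|z\|^2$. For any $x$, the subgradient inequality and $z_i-\xi_i=2u_i+w_i$ give
\begin{equation*}\small
\begin{split}
h_i(x)+\tfrac12\|x-z_i\|^2
&\ge h_i(\xi_i)+\langle w_i,z_i-\xi_i\rangle-\tfrac12\|w_i\|^2\\
&=h_i(\xi_i)+\tfrac12\|w_i\|^2+2\langle w_i,u_i\rangle .
\end{split}
\end{equation*}
Also $e_i(\xi_i\pm w_i)\le h_i(\xi_i)+\frac12\|w_i\|^2$. Thus, for $i\in\Cc^k$,
\begin{equation}\label{eq: envelope}\small
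2\langle w_i,u_i\rangle\le e_i(z_i)-e_i(z_i^+).
\end{equation}
The block $z_i^+-y$ equals $-u_i-2w_i$ for $i\in\Cc^k$, and $u_i$ otherwise. By orthogonality,
\begin{equation*}\small
\begin{split}
\|u^+\|^2+\|y^+-y\|^2&=\|z^+-y\|^2\\
&=\|u\|^2+4\sum_{i\in\Cc^k}\big(\langle w_i,u_i\rangle+\|w_i\|^2\big).
\end{split}
\end{equation*}
With \eqref{eq: envelope}, this yields
\[
\Phi^++\|y^+-y\|^2\le\Phi+4\textstyle\sum_{i\in\Cc^k}\|w_i\|^2 .
\]
Take expectations, sum over $k$, and use \eqref{eq: sumD}:
\begin{equation}\label{eq: sumy}\small
\sum_k\E\|y^{k+1}-y^k\|^2\le2(1+\ell)\Lc^1 .
\end{equation}
On the other hand, $y^+-y=-2B^{-1}\sum_{i\in\Cc^k}B_ir_i$. By \eqref{eq: polling} and \eqref{eq: nu},
\begin{equation}\label{eq: noise}\small
\begin{split}
\E_k\|y^+-y\|^2&=4\sum_{i,j}\mathbb P_k(i,j\in\Cc^k)\,r_i^\top B_iB^{-1}B_jr_j\\
&\ge4\sigma\sum_ir_i^\top B_iB^{-1}B_ir_i\ge\frac{4\sigma}\nu\|r\|^2 .
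\end{split}
\end{equation}
Combining \eqref{eq: sumy} and \eqref{eq: noise},
\begin{equation}\label{eq: sumr}\small
\sum_k\E\|r^k\|^2\le\frac{\nu(1+\ell)}{2\sigma}\Lc^1 .
\end{equation}

\subsection*{Step 3: A lemma on contractions}

The following lemma rests on the standard energy identity for contraction semigroups.

\begin{lemma}\label{lemma}
Let $M$ be a linear operator of norm at most one on a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Put $A=I-M$ and $a_t=e^{-tA}a$. For all $a,b$ and $s\ge0$,
\begin{align}
|a-a_s|^2&\le8\int_0^s(Aa_{2t},a_t)\,dt,\label{eq: ray1}\\
\int_0^s(a_{2t},Ab_t)\,dt&\le\tfrac52|a||b| .\label{eq: ray2}
\end{align}
\end{lemma}

\proof The symmetric form $[a,b]=(Aa,b)+(a,Ab)$ is positive semidefinite, and $\frac{d}{dt}|a_t|^2=-[a_t,a_t]$. Hence $\Lambda_s(a)=|a|^2-|a_s|^2$ is a nonnegative quadratic form, and
\begin{equation}\label{eq: loss}\small
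\int_0^s[a_{2t},a_{2t}]dt=\tfrac12\Lambda_{2s}(a),\quad
\int_0^s[b_t,b_t]dt=\Lambda_s(b).
\end{equation}
Let $X=\int_0^s(Aa_{2t},b_t)dt$ and $Z=\int_0^s(a_{2t},Ab_t)dt$. The definition of $[\cdot,\cdot]$ and differentiation of $(a_{2t},b_t)$ give
\[
\begin{split}
X+Z&=\Gamma:=\textstyle\int_0^s[a_{2t},b_t]\,dt,\\
2X+Z&=\Delta:=(a,b)-(a_{2s},b_s).
\end{split}
\]
By \eqref{eq: loss} and two applications of the Cauchy--Schwarz inequality,
\begin{equation*}\small
\begin{split}
Z=2\Gamma-\Delta&\le\sqrt{2\Lambda_{2s}(a)\Lambda_s(b)}+|a_{2s}||b_s|+|a||b|\\
&\le(\sqrt2+1)|a||b| .
\end{split}
\end{equation*}
This proves \eqref{eq: ray2}. For $b=a$, we have
\[
\begin{split}
\Gamma&\le\tfrac14\Lambda_{2s}(a)+\tfrac12\Lambda_s(a),\\
\Delta&=\tfrac12\Lambda_{2s}(a)+\tfrac12\Lambda_s(a)+\tfrac12|a_s-a_{2s}|^2 .
\end{split}
\]
So $X=\Delta-\Gamma\ge\frac14\Lambda_{2s}(a)+\frac12|a_s-a_{2s}|^2$. Finally,
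\[
\begin{split}
|a-a_s|^2&=|a_s-a_{2s}|^2+\Lambda_s(a-a_s)\\
&\le|a_s-a_{2s}|^2+2\Lambda_s(a)+2\Lambda_s(a_s)\\
&=|a_s-a_{2s}|^2+2\Lambda_{2s}(a)\le8X ,
\end{split}
\]
which is \eqref{eq: ray1}. \hfill$\blacksquare$

\subsection*{Step 4: The primal error}

Let $\varepsilon=1-\alpha$. We claim that
\begin{equation}\label{eq: half}\small
\varepsilon\sum_{k\ge1}\alpha^{k-1}\E[\Lc^k]\le\tfrac12\Lc^1 .
\end{equation}
By \eqref{eq: dissipation}, we may assume $\Lc^1>0$. For a scalar random sequence $\phi$, write
\[
\Ed[\phi]=\frac{\varepsilon}{\Lc^1}\sum_{k\ge1}\alpha^{k-1}\E[\phi^k].
\]
Let $\mathcal K$ be the Hilbert space of sequences $a=(a^k)$ in which $a^k$ is an $\mathcal H$-valued function of $\Cc^1,\dots,\Cc^{k-1}$ and $|a|^2:=\Ed\|a\|^2<\infty$.

Since $\nu\ge2$ and $\sigma\le p$, \eqref{eq: rate} implies
\begin{equation}\label{eq: small}\small
\max\Big\{\frac{\varepsilon\nu(1+\ell)}\sigma,\;\frac{\varepsilon}{pm},\;\frac{2\varepsilon\ell}p,\;2\varepsilon\Big\}\le\frac1{2500}.
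\end{equation}
By Step 2, the sequences $z,y,u,\xi,w,r$ belong to $\mathcal K$, and
\begin{equation}\label{eq: sizes}\small
|y|\le|z|\le1,\quad\Ed[D]\le\frac\varepsilon{4p},\quad|w|\le0.01,\quad|r|\le0.015 .
\end{equation}

Define $(Ma)^k=\alpha\,\E_k[a^{k+1}]$. Let $\psi:\mathcal H\to[0,\infty]$ be closed and convex with $\psi(0)=0$. Jensen's inequality gives $\psi((Ma)^k)\le\alpha\E_k[\psi(a^{k+1})]$, and therefore $\Ed[\psi(Ma)]\le\Ed[\psi(a)]$. The choice $\psi=\|\cdot\|^2$ shows that Lemma \ref{lemma} applies to $M$. Moreover, $a_t=e^{-t}\sum_j\frac{t^j}{j!}M^ja$ is a convex combination of the $M^ja$, so
\begin{equation}\label{eq: jensen}\small
\Ed[\psi(a_t)]\le\Ed[\psi(a)],\qquad t\ge0 .
\end{equation}
The Fenchel--Young inequality and \eqref{eq: jensen}, for $\psi=h^*$ and $\psi=h$, give
\begin{equation}\label{eq: fenchel}\small
(w_{2t},\xi_t)\le\Ed[h^*(w)]+\Ed[h(\xi)]=\Ed[D]\le\frac{\varepsilon}{4p}.
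\end{equation}

By \eqref{eq: PR}, $\E_k[z^+]=z-2pr$. Put $q=2p\alpha$. Since $P$ commutes with $M$ and $Pr=Pw$,
\begin{equation}\label{eq: generator}\small
Az=\varepsilon z+qr,\qquad Ay=\varepsilon y+qPw .
\end{equation}
Now $Py_t=y_t$ and $qy=q\xi+Az-\varepsilon z$. Using \eqref{eq: sizes} and \eqref{eq: fenchel},
\begin{equation*}\small
\begin{split}
(Ay_{2t},y_t)&=\varepsilon(y_{2t},y_t)-\varepsilon(w_{2t},z_t)+q(w_{2t},\xi_t)+(w_{2t},Az_t)\\
&\le\tfrac52\varepsilon+(w_{2t},Az_t).
\end{split}
\end{equation*}
Let $T=1/(200\varepsilon)$. Integrating and applying both parts of Lemma \ref{lemma}, we obtain
\begin{equation}\label{eq: slow}\small
|y-y_s|^2\le20\big(\varepsilon s+|w||z|\big)\le0.3,\qquad0\le s\le T .
\end{equation}
Write $\bar a=\frac1T\int_0^Ta_s\,ds$. Then $|y-\bar y|\le\sqrt{0.3}$.

It remains to show that $\bar y$ is close to $Y^*$. By \eqref{eq: generator},
\[
q\bar r=(z-z_T)/T-\varepsilon\bar z,
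\]
so $|\bar r|\le401\varepsilon/q\le201\varepsilon/p$. By \eqref{eq: jensen} and convexity, $\Ed[h(\bar\xi)]\le\varepsilon/(4p)$.

Fix an index and an outcome, and let $c\in Y^*$ be nearest to the consensus vector $\bar y=\bar\xi+\bar r$. The midpoint of $\bar y$ and $c$ is at distance $\frac12\dist(\bar y,Y^*)$ from $Y^*$. It is also the midpoint of $\bar\xi$ and $c+\bar r$. Hence \eqref{eq: growth}, convexity and \eqref{eq: upper} give
\begin{equation*}\small
\frac m8\dist(\bar y,Y^*)^2\le h\Big(\frac{\bar y+c}2\Big)\le\frac12h(\bar\xi)+\frac\ell4\|\bar r\|^2 .
\end{equation*}
Apply $\Ed$ and use \eqref{eq: small}:
\begin{equation*}\small
\Ed\big[\dist(\bar y,Y^*)^2\big]\le\frac{\varepsilon}{pm}\Big(1+201^2\,\frac{2\varepsilon\ell}p\Big)\le0.01 .
\end{equation*}
Since $|u|\le|r|+|w|\le0.025$, the triangle inequality yields
\[
\Ed[\Lc]\le(\sqrt{0.3}+0.1)^2+0.025^2<\tfrac12 .
\]
This is \eqref{eq: half}.

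\subsection*{Step 5: From \eqref{eq: half} to the linear rate}

Let $E_k=\E[\Lc^k]$ and $W_k=\varepsilon\sum_{j\ge0}\alpha^jE_{k+j}$. Given the past, \eqref{eq: PR} restarts from $z^k$, and \eqref{eq: polling} still holds. Thus \eqref{eq: dissipation} and \eqref{eq: half} can be applied at every iteration, each time with the nearest point of $Y^*$ as origin. They show that $E_k$ is nonincreasing and that $W_k\le E_k/2$. Hence
\[
\alpha W_{k+1}=W_k-\varepsilon E_k\le(1-2\varepsilon)W_k\le\alpha^2W_k ,
\]
and $W_k\le\alpha^{k-1}E_1/2$.

Let $K$ be the least integer with $\alpha^K\le1/2$, so that $\alpha^{K-1}>1/2$. By monotonicity, $W_k\ge(1-\alpha^K)E_{k+K-1}\ge E_{k+K-1}/2$. For $j\ge K$, it follows that
\[
E_j\le\alpha^{j-K}E_1\le2\alpha^{j-1}E_1 .
\]
For $j<K$, we have $E_j\le E_1\le2\alpha^{j-1}E_1$. This proves Theorem \ref{theorem: main}.

\section{Proof of Theorem \ref{theorem: necessary}}\label{proof: necessary}

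We use the notation of Step 1. The map $z\mapsto y-u=\xi+w$ is an isometry. The map $\xi+w\mapsto\xi-w$ is nonexpansive because $\partial h$ is monotone. Hence $r=\frac12(z-(\xi-w))$ is a $1$-Lipschitz function of $z$. By \eqref{eq: PR}, $\|z^+-z\|\le2\|r\|$, and so $\|r^+\|\le3\|r\|$. For every outcome and every $K$, this gives
\[
\|z^{K+1}-z^1\|\le3^K\|r^1\| .
\]
Choose $K$ with $C\alpha^K\le1/4$, and start from $(y,\lambda^*)$ with $y$ arbitrary. Some outcome has $\dist(z^{K+1},Y^*)\le\frac12\dist(y,Y^*)$. Therefore $\dist(y,Y^*)\le2\cdot3^K\|r^1\|$. Since $u^1=0$, we have $w^1=r^1=y-\xi^1$, and
\begin{equation*}\small
\begin{split}
F(y)-F^*=h(y)&\ge h(\xi^1)+\langle w^1,y-\xi^1\rangle\\
&\ge\|r^1\|^2\ge\frac{\dist(y,Y^*)^2}{4\cdot9^K}.
\end{split}
\end{equation*}
This proves Theorem \ref{theorem: necessary}.

\section{Proof of Theorem \ref{theorem: lower}}\label{proof: lower}

Let $J=N-1$ and $B_i=b_iI$, with $b_i=1$ for $i\le J$ and $b_N=J$. Then $\nu=2J$. For $x=(x',x'')\in\mathbb R^2$, set
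\[
\begin{split}
f_i(x)&=\tfrac m2(x'')^2,\qquad i\le J,\\
f_N(x)&=\tfrac{\ell J}2(x')^2+\tfrac{mJ}2(x'')^2 .
\end{split}
\]
Conditions \eqref{eq: upper} and \eqref{eq: growth} hold because $m\le\ell/2$. The solution is $y^*=0$, $\lambda^*=0$, and the two coordinates evolve separately.

If only the second coordinate is nonzero, then $w=m\xi$, and \eqref{eq: dissipation} reads
\[
\E_k[\Lc^+]=\Big(1-\frac{4pm}{(1+m)^2}\Big)\Lc .
\]
Hence $1-\alpha\le4pm$.

Now let only the first coordinate be nonzero. Put $\sigma=p(1-p)$, $\theta=(1-\ell)/(1+\ell)$, and
\begin{equation*}\small
a=z_N,\qquad s=\frac1J\sum_{i\le J}z_i,\qquad v=\frac1J\sum_{i\le J}(z_i-s)^2 .
\end{equation*}
Then $y=(a+s)/2$ and $\Lc=JH$ with $H=a^2+s^2+v$. When polled, agent $N$ sets $a^+=\theta s$, and agent $i\le J$ sets $z_i^+=a+s-z_i$.

Given the past, $s^+$ is independent of $a^+$. It has mean $(1-p)s+pa$ and variance $\frac\sigma J((a-s)^2+4v)$. Also $\E_k[(s^+)^2+v^+]=(1-p)s^2+pa^2+v$. Therefore
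\begin{equation}\label{eq: moments}\small
\begin{split}
\E_k[(a^+)^2]&=(1-p)a^2+p\theta^2s^2,\\
\E_k[a^+s^+]&=\big((1-p)^2+p^2\theta\big)as+\sigma(a^2+\theta s^2),\\
\E_k[v^+]&=\big(1-\tfrac{4\sigma}J\big)v+\sigma\big(1-\tfrac1J\big)(a-s)^2,\\
\E_k[H^+]&=H-p(1-\theta^2)s^2 .
\end{split}
\end{equation}
Start from $a=s=0$ and $v=1$, which is possible since $J\ge2$. The third line gives $\E[v^k]\ge(1-4\sigma/J)^{k-1}$. Hence $1-\alpha\le4\sigma/J$, which is the second bound in \eqref{eq: lower}.

It remains to prove
\begin{equation}\label{eq: third}\small
1-\alpha\le\frac{16p}{J(1+\ell)} .
\end{equation}
If $\ell\le1$ or $p=1$, this follows from the second bound. If $J\le4$, it follows from the last line of \eqref{eq: moments}, which gives $1-\alpha\le p(1-\theta^2)\le4p/(1+\ell)$. So let $\ell>1$, $p<1$ and $J\ge5$. Then $\theta<0$ and
\begin{equation*}\small
\gamma:=\frac{16p}{(J+3)(1+\ell)}\le\frac{2p}{1+\ell}=p(1-|\theta|).
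\end{equation*}
Suppose that $\alpha<1-\gamma$. For each quadratic quantity $\phi$ above, the series $\{\phi\}=\sum_{k\ge1}(1-\gamma)^{-k}\E[\phi^k]$ then converges absolutely. Summing \eqref{eq: moments} with these weights gives
\begin{equation*}\small
\begin{split}
(p-\gamma)\{a^2\}&=p\theta^2\{s^2\},\\
\big(2p-p^2-p^2\theta-\gamma\big)\{as\}&=\sigma\big(\{a^2\}+\theta\{s^2\}\big),\\
\big(\tfrac{4\sigma}J-\gamma\big)\{v\}&=1+\sigma\big(1-\tfrac1J\big)\{(a-s)^2\},\\
p(1-\theta^2)\{s^2\}&=1+\gamma\{H\}.
\end{split}
\end{equation*}
Since $p-\gamma\ge p|\theta|>0$, the first identity gives $\{a^2\}\le|\theta|\{s^2\}$. The coefficient on the left of the second identity is positive, so $\{as\}\le0$ and $\{(a-s)^2\}\ge\{s^2\}$. The third identity then gives $\{v\}\ge\frac{J-1}4\{s^2\}$, and thus $\{H\}\ge\frac{J+3}4\{s^2\}$. The fourth now implies
\[
p(1-\theta^2)\{s^2\}\ge1+\frac{4p}{1+\ell}\{s^2\},
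\]
which contradicts $1-\theta^2\le4/(1+\ell)$. Hence $1-\alpha\le\gamma$, and \eqref{eq: third} holds. This proves Theorem \ref{theorem: lower}.

\section{Proof of Theorem \ref{theorem: composite}}\label{proof: composite}

The function $F$ is closed, proper and strongly convex, so it has a unique minimizer, which we translate to $0$. The multipliers are $\lambda_i^*=-\nabla f_i(0)$ for $i<N$ and $\lambda_N^*=-\sum_{i<N}\lambda_i^*$. Optimality gives $-\lambda_N^*\in\partial f_N(0)$. Define $h_i\ge0$ as in Step 1. Equations \eqref{eq: trial}, \eqref{eq: PR}, \eqref{eq: dissipation} and \eqref{eq: noise} remain valid, and $h_i\le\frac\ell2\|\cdot\|^2$ for $i<N$ and a suitable $\ell$.

Call a nonnegative random sequence $\phi$ \emph{summable} if $\sum_k\E[\phi^k]\le c\,\Lc^1$, with $c$ independent of $f_N$ and of the initial point. By \eqref{eq: dissipation}, $D=\sum_i(h_i(\xi_i)+h_i^*(w_i))$ is summable, and all its terms are nonnegative.

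Fix $i<N$. Since $h_i^*\ge\frac1{2\ell}\|\cdot\|^2$, both $\|w_i\|^2$ and $d_i:=h_i(\xi_i)+\frac12\|w_i\|^2$ are summable. From $e_i(\xi_i\pm w_i)\le d_i$ we get
\begin{equation*}\small
e_i(y-u_i)\le d_i,\qquad\E_k[e_i(z_i^+)]\le(1-p)e_i(z_i)+pd_i .
\end{equation*}
As $e_i(z_i^1)\le\Lc^1/2$, both $e_i(y-u_i)$ and $e_i(z_i)=e_i(y+u_i)$ are summable. By convexity of $e_i$, so is $e_i(y)$. For every $x$,
\[
h_i(y/2)\le\tfrac12h_i(x)+\tfrac\ell4\|y-x\|^2 ,
\]
and hence $h_i(y/2)\le\frac12\max\{1,\ell\}\,e_i(y)$.

Strong convexity of $\sum_{i<N}h_i$ now shows that $\|y\|^2$ is summable. Then $\|y^+-y\|^2$ is summable, and by \eqref{eq: noise} so is $\|r\|^2$. Finally, $u_i=r_i-w_i$ for $i<N$ and $B_Nu_N=-\sum_{i<N}B_iu_i$, so $\|u\|^2$ is summable.

Thus $\sum_k\E[\Lc^k]\le c\,\Lc^1$ for some $c\ge1$, and \eqref{eq: half} holds with $\varepsilon=1-\alpha=1/(2c)$. Step 5 of Appendix \ref{proof: main} gives \eqref{eq: main}. This proves Theorem \ref{theorem: composite}.

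\end{document}
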